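# Integrated Biased SVRG for Nonconvex Optimization: Counterexamples and a Short Proof of the Corrected Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced gradient methods are a standard tool for nonconvex finite sums. The ISVRG⁺ method of Bi and Gunn switches from a biased to a weighted unbiased estimator, and its main theorem is the basis of a claimed complexity $\mathcal O(\min\{1/\varepsilon^2,n^{1/5}/\varepsilon\})$. **That theorem is false, so no proof of it at full strength exists.** A deterministic one-dimensional example violates it for every admissible choice of its parameters. This paper then repairs the method and proves a bound of the same form by a short argument that uses no Lyapunov function. The repaired rate has the known factor $n^{2/3}$ in place of $n^{1/5}$. A two-dimensional example shows that this factor is sharp for SVRG with a fixed learning rate and a uniformly sampled output.

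## 1 Introduction

Many training problems take the finite-sum form

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with smooth components that need not be convex. Cost is counted in calls to the incremental first-order oracle (IFO), each of which evaluates one component and its gradient.

Stochastic variance reduced gradient (SVRG) corrects a sampled gradient with a full gradient stored at a snapshot [Johnson and Zhang, 2013]. ISVRG⁺ [Bi and Gunn, 2019, Alg. 4] reweights this correction in two ways. Alg. 1 restates it with a single iteration counter.

---

**Algorithm 1:** ISVRG⁺

**Input:** $x_0$, epoch length $m$, a multiple $T$ of $m$, constants $c,h>0$, weight $\lambda\in[0,1]$.

For $k=0,\dots,T-1$:

1. Set $\tilde x_k=x_{m\lfloor k/m\rfloor}$ and $\eta_k=\max\{c/\sqrt{k+1},\,h\}$.
2. Draw $i=i_k$ uniformly from $[n]$, independently of the past.
3. If $\eta_k=c/\sqrt{k+1}$, use the biased estimator
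$$v_k=\tfrac13\big(\nabla f_i(x_k)-\nabla f_i(\tilde x_k)\big)+\tfrac23\nabla f(\tilde x_k).\tag{2}$$
Otherwise use the weighted unbiased estimator
$$v_k=(1-\lambda)\nabla f_i(x_k)-\lambda\big(\nabla f_i(\tilde x_k)-\nabla f(\tilde x_k)\big).\tag{3}$$
4. Set $x_{k+1}=x_k-\eta_kv_k$.

---

Bi and Gunn prescribe $\lambda\to0$. Their guarantee meets three obstacles. First, the noise in Eq. 3 need not vanish unless $\lambda=1/2$. Second, Eq. 2 can drive the iterates past a minimizer and hold them away from it. Third, even for $\lambda=1/2$, the prescribed epochs are too long for the claimed rate.

Table 1: IFO complexity for $\mathbb E\|\nabla f\|^2\le\varepsilon$, showing only the dependence on $n$ and $\varepsilon$.

| Method | IFO calls | Status |
|---|---|---|
| ISVRG⁺ | $\mathcal O(\min\{1/\varepsilon^2,n^{1/5}/\varepsilon\})$ | False (Theorem 1) |
| Repaired method | $\mathcal O(n+\min\{1/\varepsilon^2,n^{2/3}/\varepsilon\})$ | Known rate, short proof (Theorem 3) |
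| SVRG, fixed rate, uniform output | $\Omega(n+n^{2/3}/\varepsilon)$ | Lower bound (Theorem 4) |

**Contributions.**

- We disprove Theorem 10 and Corollary 1 of [Bi and Gunn, 2019].
- We prove a corrected theorem from first principles. One argument covers the decayed learning rate, the fixed learning rate and the switch between them.
- We prove a matching lower bound for the $1/T$ term, which identifies exactly the exponents for which the repaired method achieves the original inequality.

## 2 Preliminaries

Let $\mathcal F_n$ be the class of sums in Eq. 1 that attain their minimum and have $L$-smooth components, meaning $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$. Integrating along a segment gives the descent inequality

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.$$

**Definition 1.** A random point $x$ is *$\varepsilon$-accurate* when $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$.

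**Definition 2.** The gradients are *$\sigma$-bounded* when $\sup_{i,x}\|\nabla f_i(x)\|\le\sigma$.

For a parameter $N\ge1$, we write throughout

$$D=f(x_0)-\min f>0,\qquad c=\sqrt{\frac{3D}{4L\sigma^2}},\qquad h=\frac1{3LN}.\tag{4}$$

The output $x_{\rm out}$ is drawn uniformly from $x_0,\dots,x_{T-1}$. The statement under examination is the following.

**Claim** [Bi and Gunn, 2019, Theorem 10]. *There are universal constants $\tilde\nu,\nu_2>0$ with this property. Let $0\le a\le1$, $b>0$, $0<\alpha\le1$, $N=n^{a\alpha}$ and $m=\lfloor n^{(3a+b)\alpha}\rfloor$. For every $f\in\mathcal F_n$ with $\sigma$-bounded gradients, Alg. 1 satisfies*

$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le\tilde\nu\min\left\{\sqrt3\,\sigma\sqrt{\frac{LD}T},\ \frac{9n^{(2a-b)\alpha}LD}{\nu_2T}\right\}.\tag{5}$$

The source leaves three points ambiguous. None affects the disproof in Section 4.2.

- It does not define its output $x_a$. We follow the uniform convention of [Reddi *et al.*, 2016], and Theorem 2 also covers the last iterate.
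- It prints the numerator of $c^2$ as $3f(x^0)-f(x^*)$. All our examples have $\min f=0$, so this equals $3D$.
- Its pseudocode tests for the switch using a term proportional to $1/(ms)$, where $s$ is the epoch index. Read as $+\infty$ at $s=0$, this makes the first epoch biased, just as in Theorem 2.

The examples use the Huber function

$$H(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-1/2,&|x|>1,\end{cases}$$

which is $1$-smooth and has $|H'(x)|=\min\{|x|,1\}$. For even $n$, let $\xi_1,\dots,\xi_n$ be signs, half equal to $+1$ and half to $-1$. Every run has finitely many sample paths, so all expectations are finite.

## 3 Related works

The $n^{2/3}/\varepsilon$ rate for nonconvex SVRG is due to [Reddi *et al.*, 2016; Allen-Zhu and Hazan, 2016]. The former use a Lyapunov function with recursively defined coefficients, and the latter divide epochs into sub-epochs. The result closest to our Theorem 3 is Theorem 8 of [Reddi *et al.*, 2016] on MSVRG. When $T$ is known in advance, the repaired method is MSVRG up to constants, and its rate is theirs.

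Later analyses use a random epoch length [Lei *et al.*, 2017] or minibatches [Li and Li, 2018; Ge *et al.*, 2019]. The last two are the simplest we know. The descent lemma of Ge *et al.* assumes minibatches of size at least $m^2$, so it does not cover Alg. 1.

Like those proofs, ours sums over an epoch and absorbs the variance into the descent. We handle single samples by splitting the distance from the snapshot into a drift and a martingale. This device is familiar from client-drift estimates in federated optimization [Karimireddy *et al.*, 2020]. Large steps are bounded as in the SGD analysis of [Ghadimi and Lan, 2013].

Biased SVRG estimators are analysed under different step-size conditions in [Driggs *et al.*, 2022]. For arbitrary IFO algorithms, [Peng *et al.*, 2026] prove a lower bound of order $n+\sqrt n\,LD/\varepsilon$ in our normalization. This already casts doubt on the exponent $1/5$, but their stated theorem does not impose bounded gradients. None of these results is used in the proofs below.

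## 4 Integrated SVRG and its correction

We examine the two estimators separately and then give the repair.

### 4.1 Weighted unbiased estimator analysis

The first example is the familiar noise floor of constant-step SGD.

**Theorem 1.** *Let $n$ be even, $m,N\ge1$ and $\lambda\in[0,1]$. Take $f_i(x)=H(x)+\xi_ix$, $L=1$, $\sigma=2$ and $x_0=h$. Every iterate of Alg. 1 satisfies*

$$\mathbb E|f'(x_k)|^2\ge\tfrac12h^2(1-2\lambda)^2.$$

*Proof.* Here $f=H$ and $h\le1/3$, so the case $k=0$ holds. Since $c^2=3h^2/32<h^2$, every step uses Eq. 3 and reads

$$x_{k+1}=x_k-h(1-\lambda)H'(x_k)-h(1-2\lambda)\xi_{i_k}.$$

Given the past, the two equally likely values of $x_{k+1}$ are $2h|1-2\lambda|$ apart. At least one has absolute value at least $h|1-2\lambda|$, and at that point $|H'|\ge h|1-2\lambda|$. □

For $\lambda\le1/4$, the method therefore never reaches an accuracy $\varepsilon<h^2/8$ on this fixed problem. This refutes the $\mathcal O(\min\{1/\varepsilon^2,n^{1/5}/\varepsilon\})$ complexity in Corollary 1 of [Bi and Gunn, 2019]. It also shows that $\lambda=1/2$ is the only weight for which a bound tending to zero with $T$ is possible.

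### 4.2 Biased estimator analysis

The next example ends before the switch, so $\lambda$ plays no role in it.

**Theorem 2.** *Let $n,N\ge1$ and $T=m\ge2500$. Take $f_i=H$ for all $i$, $L=\sigma=1$ and $x_0=1+\frac43h^2m$. Then Alg. 1 satisfies*

$$\mathbb E|f'(x_{\rm out})|^2\ge\tfrac16,\qquad |f'(x_T)|^2\ge\tfrac14.$$

*Proof.* We have $D=\frac12+\frac43h^2m$, so $c^2/m=\frac3{8m}+h^2$. Every learning rate in the run thus exceeds both $h$ and $\sqrt{3/(8m)}$, and every step uses Eq. 2. As $H'(x_0)=1$,

$$x_{k+1}=x_k-\tfrac13\eta_k\big(1+H'(x_k)\big)\le x_k.$$

A step from the interval $(-\frac12,1)$ moves left by at least $\eta_k/6\ge1/(10\sqrt m)$. Hence at most $15\sqrt m+1<m/3$ of $x_0,\dots,x_{m-1}$ lie in this interval. All the others have $|f'|\ge\frac12$, which gives the first bound.

A step from $[1,x_0]$ moves left by at least $2h/3$, so at most $2hm+1\le2m/3+1$ iterates lie there. Since $15\sqrt m+2<m/3$, the two counts total less than $m$. Some iterate is therefore at most $-\frac12$, and by monotonicity so is $x_T$. □

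**Corollary 1.** *The Claim is false for every admissible $(a,b,\alpha)$, every $\lambda$, and every choice of the constants $\tilde\nu,\nu_2$.*

*Proof.* For large $n$, the prescribed $m=\lfloor N^3n^{b\alpha}\rfloor$ is at least $\max\{2500,N^2\}$. The example of Theorem 2 then has

$$\frac DT=\frac1{2m}+\frac4{27N^2}\le\frac1{N^2}.$$

Eq. 5 would give

$$\tfrac16\le\tilde\nu\min\{\sqrt3\,n^{-a\alpha},\ 9n^{-b\alpha}/\nu_2\},$$

whose right side tends to zero as $n\to\infty$. □

The same example violates even the $\sigma\sqrt{LD/T}$ bound whenever $m$ and $N$ both tend to infinity, at any relative speed.

### 4.3 Variance control and the corrected theorem

Following Theorems 1 and 2, we remove the biased phase and set $\lambda=1/2$. Every step now uses

$$v_k=\tfrac12\big(\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\tilde x_k)+\nabla f(\tilde x_k)\big).\tag{6}$$

**Theorem 3.** *Let $f\in\mathcal F_n$ have $\sigma$-bounded gradients, and let $N\ge m^{2/3}$. Use Eq. 6 with $\eta_k=\max\{c/\sqrt{\tau_k},h\}$, where either $\tau_k=T$ for all $k$ or $\tau_k=k+1$ for all $k$. Then*

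$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le(3+\ell)\min\left\{\frac{2\sigma}{\sqrt3}\sqrt{\frac{LD}T},\ \frac{3NLD}T\right\},\qquad \ell=\sum_{k<T:\ \eta_k>h}\frac1{\tau_k}.$$

For $\tau_k=T$ we have $\ell\le1$. For the original schedule $\tau_k=k+1$ we have $\ell\le1+\ln(1+\min\{T,c^2/h^2\})$.

*Proof.* Let $\mathbb E_k$ denote expectation over $i_k$ given the past. Then $\mathbb E_kv_k=\frac12\nabla f(x_k)$, and

$$\mathbb E_k\|v_k\|^2\le\sigma^2,\qquad \mathbb E_k\|v_k\|^2\le\tfrac14\|\nabla f(x_k)\|^2+\tfrac{L^2}4\|x_k-\tilde x_k\|^2.\tag{7}$$

Both bounds hold because centring does not increase a second moment. For the first, $2v_k$ is $\nabla f_{i_k}(x_k)$ minus the centred version of $\nabla f_{i_k}(\tilde x_k)$. For the second, $2v_k-\nabla f(x_k)$ is the centred version of $\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\tilde x_k)$.

Fix an epoch, and let $\delta$ be the expected decrease of $f$ across it. With sums taken over that epoch, put

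$$G=\sum\eta_k\mathbb E\|\nabla f(x_k)\|^2,\qquad W=\sum\eta_k^2\mathbb E\|v_k\|^2,\qquad B=\sigma^2\sum_{\eta_k>h}\eta_k^2.$$

Summing the descent inequality gives

$$G\le2\delta+LW.\tag{8}$$

To bound $W$, suppose first that some step of the epoch has $\eta_k=h$. Then $\sum\eta_k\le2hm$. This is immediate if $\tau_k=T$. Otherwise, in epoch $s$ we have $c\le h\sqrt{(s+1)m}$, so $\eta_{sm+t}\le h\sqrt{m/(t+1)}$ for $0\le t<m$, and these bounds sum to at most $2hm$.

Summing over the steps $j<k$ of the epoch, write

$$\tilde x_k-x_k=\tfrac12\sum_j\eta_j\nabla f(x_j)+\sum_j\eta_j(v_j-\mathbb E_jv_j).$$

By Cauchy–Schwarz, the first term has second moment at most $hmG/2$. The second is a sum of martingale differences, so its second moment is at most $W$. Hence

$$\mathbb E\|x_k-\tilde x_k\|^2\le hmG+2W.$$

Apply the first bound of Eq. 7 when $\eta_k>h$ and the second when $\eta_k=h$. This gives

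$$W\le B+\tfrac h4G+\tfrac14L^2h^2m\,(hmG+2W).\tag{9}$$

If no step of the epoch has $\eta_k=h$, then $W\le B$, so Eq. 9 still holds.

The condition $N\ge m^{2/3}$ gives $Lh\le\frac13$, $L^2h^2m\le\frac19$ and $L^3h^3m^2\le\frac1{27}$. Eq. 9 therefore yields $LW\le\frac{18}{17}LB+\frac5{51}G$. Substituting in Eq. 8,

$$G\le\tfrac{51}{23}\delta+\tfrac{27}{23}LB.$$

Over all epochs, the terms $\delta$ sum to at most $D$, and the terms $LB$ sum to $L\sigma^2c^2\ell=\frac34D\ell$. Thus

$$\sum_{k<T}\eta_k\mathbb E\|\nabla f(x_k)\|^2\le(3+\ell)D.$$

Every $\eta_k$ is at least $\max\{c/\sqrt T,h\}$. Dividing by $T$ times this number and using Eq. 4 finishes the proof. □

**Corollary 2.** *Let $0<b\le a\le1$, $0<\alpha\le1$, $N=n^{a\alpha}$ and $m\le n^{3a\alpha/2}$. With $\tau_k=T$, the method of Theorem 3 satisfies Eq. 5 with $\tilde\nu=8/3$ and $\nu_2=2$.*

*Proof.* Use $\ell\le1$ and $N\le n^{(2a-b)\alpha}$. □

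The next theorem explains why both the epoch length and the range of $b$ had to change.

**Theorem 4.** *Let $n$ be even, let $T$ be a multiple of $m$, and let $L,D,\eta>0$. There are $f\in\mathcal F_n$ on $\mathbb R^2$ with bounded gradients and a starting point with gap $D$ such that Eq. 6, with the fixed learning rate $\eta$, gives*

$$\mathbb E\|\nabla f(x_{\rm out})\|^2\ge LD\max\left\{\frac1{4+2L\eta T},\ \frac{m^{2/3}}{96T}\right\}.$$

*Proof.* It suffices to give an instance for each of the two bounds. Rescaling $f$ and $\eta$ reciprocally, assume $L=2$. Put $\gamma=\eta/2$ and $\mu=1/(1+2\gamma T)$, and consider the $2$-smooth components

$$f_i(u,w)=\tfrac\mu2u^2+\tfrac12w^2+\xi_iuw.$$

We make their gradients bounded in the last step. By homogeneity in the starting point, we may take $x_0=(1,0)$, so that $LD=\mu$. The iteration is

$$\begin{aligned}u_{k+1}&=(1-\gamma\mu)u_k-\gamma\xi_{i_k}(w_k-\tilde w_k),\\ w_{k+1}&=(1-\gamma)w_k-\gamma\xi_{i_k}(u_k-\tilde u_k).\end{aligned}$$

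*The coordinate $u$ drifts slowly.* Since $\gamma\mu T\le\frac12$, we have $\mathbb Eu_k=(1-\gamma\mu)^k\ge\frac12$ for $k\le T$. Thus $\mathbb E\|\nabla f(x_k)\|^2\ge\mu^2/4$, which is the first bound. Writing $t_k=k\bmod m$, we also get $\mathbb E(\tilde u_k-u_k)\ge\gamma\mu t_k/2$.

*This drift creates noise in $w$.* Put $y_k=\mathbb Ew_k^2$ and $Q=\sum_{k<T}y_k$. Independence of the new sign and Jensen's inequality give

$$y_{k+1}=(1-\gamma)^2y_k+\gamma^2\mathbb E(u_k-\tilde u_k)^2\ge y_k-2\gamma y_k+\tfrac14\gamma^4\mu^2t_k^2.$$

Multiply by $T-1-k$ and sum over $k<T$. Since $y_0=0$, we have $\sum_{k<T}(T-1-k)(y_{k+1}-y_k)=Q$. Therefore

$$(1+2\gamma T)Q\ge\tfrac14\gamma^4\mu^2\sum_{k<T}(T-1-k)t_k^2.$$

Let $S=T/m$. For $k=sm+t$ with $0\le t<m$, we have $T-1-k\ge(S-s)(m-1-t)$. If $m\ge4$, the last sum is thus at least

$$\frac{S^2}2\cdot\frac{m(m-1)^2(m-2)}{12}\ge\frac{T^2m^2}{96}.$$

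Adding the contributions of the two coordinates gives

$$\frac T{LD}\,\mathbb E\|\nabla f(x_{\rm out})\|^2\ge\frac{\mu T}4+\frac{(\mu T)^2\gamma^4m^2}{384}.\tag{10}$$

If $\gamma T\le1$, the first term is at least $T/12\ge m^{2/3}/96$. Otherwise $\mu T\ge1/(3\gamma)$, and the right side of Eq. 10 is at least

$$\frac1{12\gamma}+\frac{\gamma^2m^2}{3456}\ge\frac{m^{2/3}}{96}.$$

Here the first summand suffices when $\gamma\le6m^{-2/3}$, and the second suffices otherwise. For $m\le3$, take $\mu=1$ instead. The starting point alone then contributes $LD/T$, which gives the second bound.

*Bounded gradients.* Choose $R$ larger than $|u_k|+|w_k|$ for all $k\le T$ on all sample paths. With $H_R(z)=R^2H(z/R)$, replace $f_i$ by

$$\big[\mu H_R(u)+H_R(w)\big]+\tfrac12\xi_i\big[H_R(u+w)-H_R(u-w)\big].$$

The first summand is $1$-smooth. So is the second, which is separable in the orthonormal coordinates $(u\pm w)/\sqrt2$. The new components have bounded gradients and agree with the old ones near every iterate. Their average still has minimum $0$. □

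Theorem 4 with $\eta=h$ applies to both schedules of Theorem 3, because the gradient bound $\sigma$ can be taken so large that $c<h$. This has two consequences.

- For $T\ge N$, the first bound is at least $NLD/(5T)$. So when $b>a$, the estimator in Eq. 6 violates Eq. 5 for every choice of epoch lengths. The range $b\le a$ in Corollary 2 is exact.
- With the original epoch length, $m^{2/3}$ has order $n^{(2a+2b/3)\alpha}$. The second bound then contradicts Eq. 5 for every $b>0$, even after the estimator is repaired.

## 5 Application

We apply these bounds to oracle complexity. Take $m=n$, $N=n^{2/3}$ and $\tau_k=T$. An epoch costs at most $3n$ IFO calls. By Theorem 3, the output is $\varepsilon$-accurate once

$$T\ge\min\left\{\frac{64\sigma^2LD}{3\varepsilon^2},\ \frac{12n^{2/3}LD}{\varepsilon}\right\}.$$

Rounding $T$ up to a multiple of $n$ gives the second row of Table 1.

**Corollary 3.** *Let $n$ be even. Consider SVRG with a fixed learning rate and uniform output, with $\eta,m,T$ chosen optimally as functions of $n,L,D,\varepsilon$. Its worst-case IFO complexity on $\mathcal F_n$ is $\Theta(n+n^{2/3}LD/\varepsilon)$.*

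*Proof.* With $\eta_k=h$ throughout, the proof of Theorem 3 has $B=0$ and does not use $\sigma$. It gives the bound $9NLD/T$. Taking $m=n$ and $N=n^{2/3}$ proves the upper bound.

Conversely, Theorem 4 forces at least $T/m\ge LD/(96\varepsilon m^{1/3})$ epochs. There is always at least one epoch, and each costs at least $\max\{n,m\}\ge n^{2/3}m^{1/3}$ calls. □

Section 6 of [Reddi *et al.*, 2016] asks whether the larger exponent $2/3$ in the nonconvex case is an artifact of their analysis. For their choice of fixed learning rate, last-iterate snapshot and uniform output, Corollary 3 shows that it is not. We know of no earlier proof of this lower bound.

## 6 Discussion

The main theorem on ISVRG⁺ fails throughout its parameter range. Theorem 3 is a corrected statement about a modified method. Removing the biased phase, setting $\lambda=1/2$, shortening the epochs and tuning the learning rate to $T$ restores the original inequality exactly when $b\le a$. The proof reduces to two linear inequalities per epoch, Eqs. 8 and 9.

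With the original decaying schedule, our bound carries a logarithmic factor, and we have not shown that it is necessary. Theorem 4 concerns the uniform output and lets $\sigma$ depend on the parameters. It gives no lower bound for other output rules or for a fixed gradient bound.
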